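# Rockafellar's sum theorem in a non-normable space under the square principle

Claude

*Autonomous unpublished manuscript*

**Abstract**

Assuming the square principle $\square(\kappa)$ for some regular cardinal $\kappa\ge\aleph_2$, we construct a complete, reflexive, non-normable locally convex space in which the sum of any two maximal monotone operators satisfying the interiority qualification condition is maximal monotone. No compactness is required of their domains or ranges. The construction takes place in a class of sequence spaces whose countable sections are reflexive Banach spaces. Under the P-ideal dichotomy, the sum theorem fails in every non-normable space of that class. Within that class, therefore, whether the sum theorem forces normability is independent of ZFC, relative to the consistency of a supercompact cardinal.

**Keywords** maximal monotone operator, sum theorem, locally convex space, square principle, P-ideal dichotomy

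**Mathematics Subject Classification (2020)** 47H05, 46A25, 03E35.

## 1 Preliminaries

This article asks whether Rockafellar's sum theorem, with no additional condition on the operators, can hold outside reflexive Banach spaces. We say that *the sum theorem holds* in a real Hausdorff locally convex space $X$ (LCS for short) if $A+B$ is maximal monotone whenever $A,B:X\rightrightarrows X^*$ are maximal monotone and
$$D(A)\cap\operatorname{int}D(B)\ne\emptyset. \tag{1}$$

Rockafellar [9] proved that it holds in reflexive Banach spaces. Yang [17] showed that it can fail in non-reflexive Banach spaces; see also Boţ [2]. For a general LCS, Voisei [16] states sum theorems in which a domain is relatively weakly compact or a range is relatively weak-star compact. They extend his proof [15] of Rockafellar's theorem, where such compactness is obtained by truncating an operator to a ball.

A non-normable space has no bounded set with interior points, so this truncation is unavailable. Moreover, even in a reflexive Fréchet space a proper lower semicontinuous convex function can have an empty subdifferential [3]. It is thus natural to expect that the unrestricted sum theorem forces normability. Since maximality depends only on the duality, normability here has to refer to the Mackey topology.

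We show that this expectation cannot be proved in ZFC, if ZFC is consistent. Our results are the following.

- The sum theorem holds in $X$ if any $\aleph_1$ vectors and functionals are fixed by a weakly continuous projection onto a reflexive Banach space and by its adjoint (Theorem 10). Here $\aleph_1$ cannot be replaced by $\aleph_0$ (Theorem 13). Both results are proved in ZFC.
- If $\square(\kappa)$ holds for some regular $\kappa\ge\aleph_2$, the sum theorem holds in a complete, reflexive, non-normable space. In that space the subdifferential of every proper lower semicontinuous convex function is also maximal monotone (Theorem 11).
- Under the P-ideal dichotomy, the sum theorem fails in every non-normable sequence space of the kind used in that construction (Theorem 14).

We know of no earlier non-normable Mackey space in which the sum theorem holds. The example uses Todorčević's walks on ordinals [12, 14] as weights, and the P-ideals in Theorem 14 are modelled on his argument against square principles in [13]. The closing-off argument in Section 2 goes back to Lindenstrauss [8].

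Let $Z:=X\times X^*$. For $z=(x,x^*)$ and $z'=(x',x'^*)$ put
$$c(z):=\langle x,x^*\rangle,\qquad z\cdot z':=\langle x,x'^*\rangle+\langle x',x^*\rangle,$$
so that $c(z-z')=c(z)+c(z')-z\cdot z'$. Unless a norm is specified, $Z$ carries the weak topology of this coupling.

Operators are identified with their graphs, and $D(T)$, $R(T)$ denote the domain and range of $T$. We use the following notions.

- A point $z$ is *monotonically related* (m.r.) to $T$ if $c(z-a)\ge0$ for all $a\in T$. The operator $T$ is *monotone* if all its points are m.r. to $T$, and *maximal monotone* if, in addition, no other point is.
- The conjugate of $g:Z\to\mathbb R\cup\{+\infty\}$ is $g^\square(z):=\sup_{u\in Z}\{z\cdot u-g(u)\}$. We write $[g=c]:=\{z\mid g(z)=c(z)\}$.
- The function $c_T$ equals $c$ on $T$ and $+\infty$ elsewhere. The *Fitzpatrick function* [5] is $\varphi_T:=c_T^\square$. Thus $z$ is m.r. to $T$ iff $\varphi_T(z)\le c(z)$.
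- $N_C$ is the normal cone operator of $C$, and "co" denotes the convex hull.

Two set-theoretic principles are needed. A *club* is a closed unbounded set of ordinals. An ordinal $\delta>0$ is a *limit point* of $C$ if $\sup(C\cap\delta)=\delta$.

For a regular uncountable cardinal $\kappa$, the principle $\square(\kappa)$ asserts that there are sets $C_\beta$, $0<\beta<\kappa$, such that:

- $C_{\alpha+1}=\{\alpha\}$, and $C_\beta$ is a club in $\beta$ when $\beta$ is a limit ordinal;
- $C_\delta=C_\beta\cap\delta$ whenever $\delta<\beta$ is a limit point of $C_\beta$;
- no club $C\subset\kappa$ satisfies $C\cap\delta=C_\delta$ at all its limit points $\delta<\kappa$.

By work of Jensen [6] and Todorčević [12], $\square(\kappa)$ holds unless $\kappa$ is weakly compact in the constructible universe $L$. In particular, $\square(\aleph_2)$ holds if $V=L$.

A *P-ideal* on a set $\Theta$ is an ideal $\mathcal I$ of countable subsets of $\Theta$ that contains the finite sets and has the following property: for any $I_1,I_2,\ldots\in\mathcal I$ there is $I\in\mathcal I$ with every $I_n\setminus I$ finite. The *P-ideal dichotomy* (PID) [1, 13] asserts that every P-ideal satisfies one of the following:

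**(P1)** there is an uncountable $\Theta_0\subset\Theta$ all of whose countable subsets belong to $\mathcal I$;

**(P2)** $\Theta$ is a countable union of sets that have no infinite subset in $\mathcal I$.

PID follows from the Proper Forcing Axiom and is consistent relative to a supercompact cardinal [13].

## 2 Reflexive sections

We rely on two results about a reflexive Banach space $E$.

**Theorem 1.** (Simons–Zălinescu [11]; see also [10, Theorem 6.8]) *Let $A,B:E\rightrightarrows E^*$ be maximal monotone. If a closed linear subspace $M\subset E$ satisfies*
$$D(A)-D(B)\subset M\subset\bigcup_{\lambda>0}\lambda\big(\operatorname{Pr}_E\operatorname{dom}\varphi_A-\operatorname{Pr}_E\operatorname{dom}\varphi_B\big),$$
*then $A+B$ is maximal monotone.*

**Theorem 2.** (Burachik–Svaiter [4, Theorem 3.1]) *If $h$ is proper, convex and lower semicontinuous on $E\times E^*$, with $h\ge c$ and $h^\square\ge c$, then $[h=c]$ is maximal monotone.*

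**Definition 3.** Let $P$ be a weakly continuous linear projection on a LCS $X$, with adjoint $P^*$. Put $E:=PX$ and $F:=P^*X^*$. We call $W:=E\times F$ a *section* if $E$ has a norm under which it is a reflexive Banach space with dual $\{x^*|_E\mid x^*\in X^*\}$.

The space $X$ has *property* $\mathrm R(\aleph)$ if every subset of $Z$ of cardinality at most $\aleph$ lies in a section.

Restriction to $E$ identifies $F$ with $E^*$, so a section is a reflexive Banach space. We use the following facts without comment.

- The functions $c$ and $z\mapsto z\cdot u$, for $u\in Z$, are norm continuous on $W$.
- A subset of $E$ is bounded in $X$ iff it is norm bounded.
- Sections are weakly closed in $Z$. Hence a section that contains a norm dense subset of $W$ contains $W$.
- If $W\subset W'$ are sections, their norms are equivalent on $W$, by the closed graph and open mapping theorems.

**Lemma 4.** *Let $W'=E'\times F'$ be a section.*

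(i) *Let $E\subset E'$ and $F\subset F'$ be closed subspaces. Suppose that $F$ separates the points of $E$ and that, for some $\delta>0$, $\|y|_E\|\ge\delta\|y\|$ for all $y\in F$. Then $E\times F$ is a section.*

(ii) *Every subset of $W'$ of cardinality at most $\aleph_1$ lies in a section of density character at most $\aleph_1$.*

*Proof.* (i) The restriction map $F\to E^*$ is injective with closed range. Its range is dense because $E$ is reflexive and $F$ separates its points. So it is an isomorphism.

Consequently, for $x\in E'$ there is a unique $Qx\in E$ with $\langle Qx,y\rangle=\langle x,y\rangle$ for all $y\in F$. The map $Q$ is a bounded projection onto $E$. Its adjoint sends $y'\in F'$ to the element of $F$ that agrees with $y'$ on $E$. If $P'$ defines $W'$, then $QP'$ defines $E\times F$.

(ii) Choose increasing sequences of $\mathbb Q$-linear subspaces $E_n\subset E'$ and $F_n\subset F'$ of cardinality at most $\aleph_1$, with the given set contained in $E_0\times F_0$. Arrange that each element of $E_n$ attains its norm on the unit ball of $F_{n+1}$, and each element of $F_n$ on the unit ball of $E_{n+1}$. The closures of $\bigcup_nE_n$ and $\bigcup_nF_n$ satisfy (i) with $\delta=1$. ∎

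**Proposition 5.** *Let $X$ have property $\mathrm R(\aleph_1)$, let $S\subset Z$ be finite, and let $g_1,\dots,g_m:Z\to\mathbb R\cup\{+\infty\}$. There is a section $W\supset S$ such that*
$$g_i^\square(z)=\sup_{u\in W}\{z\cdot u-g_i(u)\},\qquad z\in W,\ 1\le i\le m. \tag{2}$$

*Proof.* For $\alpha<\omega_1$ we choose recursively a section $W_\alpha=E_\alpha\times F_\alpha$, a norm dense set $D_\alpha\subset W_\alpha$, and a set $U_\alpha\subset Z$, with $|D_\alpha|,|U_\alpha|\le\aleph_1$.

By property $\mathrm R(\aleph_1)$ and Lemma 4(ii), we can take $W_\alpha$ of density character at most $\aleph_1$ containing $S\cup\bigcup_{\beta<\alpha}(D_\beta\cup U_\beta)$. For each $i$ and each rational $r$,
$$\{z\in W_\alpha\mid g_i^\square(z)>r\}=\bigcup_{u\in Z}\{z\in W_\alpha\mid z\cdot u-g_i(u)>r\}.$$
The sets on the right are norm open, and $W_\alpha$ has a base of cardinality at most $\aleph_1$. So at most $\aleph_1$ points $u$ suffice for this union. Let $U_\alpha$ collect these points for all $i$ and $r$.

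The sections $W_\alpha$ increase. Their union $W=E\times F$ satisfies (2), because $U_\alpha\subset W$ for all $\alpha$.

It remains to show that $W$ is a section. Take a section $W'=E'\times F'$ containing $\bigcup_\alpha D_\alpha$, and hence $W$, and use its norms. Every sequence in $W$ lies in a single $W_\alpha$. Therefore $E$ and $F$ are closed in $E'$ and $F'$. Also $F$ separates the points of $E$, since $F_\alpha$ separates those of $E_\alpha$.

Suppose that $y_n\in F$, $\|y_n\|=1$ and $\|y_n|_E\|\to0$. All $y_n$ lie in one $F_\alpha$, on which $y\mapsto\|y|_{E_\alpha}\|$ is an equivalent norm. This is a contradiction, so Lemma 4(i) applies. ∎

**Proposition 6.** *If $X$ has property $\mathrm R(\aleph_0)$ and is a countable union of bounded sets, then $X$ is a reflexive Banach space in its Mackey topology.*

*Proof.* Write $X=\bigcup_nB_n$ with each $B_n$ closed, absolutely convex and bounded. Some $B_n$ is absorbing. Otherwise, choose $x_n\notin\operatorname{span}B_n$ and a section $E\times F$ with all $x_n\in E$. By Baire's theorem some $B_n\cap E$ is a neighborhood of $0$ in $E$, a contradiction.

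Let $N$ be the gauge of an absorbing $B_n$. For every section $E\times F$, the set $B_n\cap E$ is a bounded barrel in $E$, so $N$ is an equivalent norm on $E$. Every sequence of $X$ lies in some such $E$. Hence $(X,N)$ is complete, and it is reflexive by the Eberlein–Šmulian theorem.

Since $B_n$ is bounded, $X^*\subset(X,N)^*$. This subspace separates points, so it is dense. The projection $P$ of a section is $N$-continuous by the closed graph theorem, and
$$P^*X^*=\{y\in(X,N)^*\mid y=y\circ P\}$$
is norm closed. Every sequence in $X^*$ lies in such a subspace. Thus $X^*$ is closed, and $X^*=(X,N)^*$. ∎

Our examples belong to the following class.

**Definition 7.** A Mackey space $X$ is a *sectionally reflexive sequence space* over a set $\Gamma$ if:

- $X$ and $X^*$ are solid subspaces of $\mathbb R^\Gamma$, paired by $\sum_\gamma x(\gamma)x^*(\gamma)$;
- both contain all finitely supported functions and consist of countably supported functions;
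- for every countable $S\subset\Gamma$, the space $X_S:=\{x\in X\mid\operatorname{supp}x\subset S\}$ is a reflexive Banach space under a lattice norm $\|\cdot\|_S$, with dual $\{x^*\in X^*\mid\operatorname{supp}x^*\subset S\}$.

Multiplication $P_S$ by the indicator of a countable set $S$ defines a section. It is separable, because the unit vectors span a weakly dense subspace of $X_S$. In particular, these spaces have property $\mathrm R(\aleph_0)$.

## 3 Two auxiliary constructions

The first construction supplies weights that are pairwise equivalent but are not equivalent to any single weight. It is due to Todorčević [12, 14], and we include a proof for the reader's convenience.

**Proposition 8.** *Assume $\square(\kappa)$. There are integers $\rho(\xi,\beta)\ge0$, for $\xi\le\beta<\kappa$, such that:*

(i) $\sup_{\xi<\alpha}|\rho(\xi,\alpha)-\rho(\xi,\beta)|<\infty$ *whenever $0<\alpha<\beta<\kappa$;*

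(ii) *no function $w:\kappa\to\mathbb R$ satisfies $\sup_{\xi<\alpha}|w(\xi)-\rho(\xi,\alpha)|<\infty$ for all $0<\alpha<\kappa$.*

*Proof.* Define $\rho(\beta,\beta):=0$ and, for $\xi<\beta$,
$$\rho(\xi,\beta):=1+\rho\big(\xi,\min(C_\beta\setminus\xi)\big).$$
Let $\delta<\beta$ be a limit ordinal. If $\delta$ is a limit point of $C_\beta$, then $C_\beta\cap\delta=C_\delta$, so $\rho(\xi,\beta)=\rho(\xi,\delta)$ for $\xi<\delta$. Otherwise $\lambda:=\sup(C_\beta\cap\delta)<\delta$, and $\beta':=\min(C_\beta\setminus\delta)\in[\delta,\beta)$ satisfies
$$\rho(\xi,\beta)=1+\rho(\xi,\beta'),\qquad\lambda<\xi<\delta. \tag{3}$$

(i) By induction on $\beta\ge\delta$, the difference $\rho(\cdot,\beta)-\rho(\cdot,\delta)$ is constant on a final segment of $\delta$. If (i) failed, then $|\rho(\xi_n,\alpha)-\rho(\xi_n,\beta)|\to\infty$ along a strictly increasing sequence $\xi_n<\alpha$. Taking $\delta:=\sup_n\xi_n$ gives a contradiction.

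(ii) Call an unbounded set $T\subset\kappa$ *$n$-small* if for every $\gamma<\kappa$ there is $\beta\ge\gamma$ with $\rho(\cdot,\beta)\le n$ on $T\cap\gamma$.

Suppose that $w$ exists. Then there are an integer $k$ and an unbounded set of $\alpha$ for which $|w(\alpha)|\le k$ and $|w-\rho(\cdot,\alpha)|\le k$ on $\alpha$. That set is $2k$-small. Let $n$ be least such that an $n$-small set $T$ exists. Clearly $n\ge1$.

Let $S$ be the set of limit ordinals $\delta$ for which there are $\lambda<\delta\le\beta'$ with $\rho(\cdot,\beta')\le n-1$ on $T\cap(\lambda,\delta)$. If $S$ were stationary, Fodor's lemma would give one $\lambda$ that serves unboundedly many $\delta$. Then $T\setminus(\lambda+1)$ would be $(n-1)$-small. Hence some club $D$ of limit ordinals misses $S$.

For $\gamma<\delta$ in $D$, choose $\beta>\delta$ with $\rho(\cdot,\beta)\le n$ on $T\cap\delta$. By (3) and $D\cap S=\emptyset$, both $\gamma$ and $\delta$ are limit points of $C_\beta$. So $C_\gamma=C_\delta\cap\gamma$.

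It follows that $C:=\bigcup_{\delta\in D}C_\delta$ is a club with $C\cap\delta=C_\delta$ for $\delta\in D$. A limit point $\alpha<\kappa$ of $C$ is a limit point of $C_\delta$ for every $\delta\in D$ above $\alpha$, so $C\cap\alpha=C_\alpha$. This contradicts the last clause of $\square(\kappa)$. ∎

The second construction produces a non-maximal sum and uses only ZFC.

**Theorem 9.** *Let $X$ be a sectionally reflexive sequence space. Suppose that there are non-zero vectors $u_\eta\in X$, $\eta<\omega_1$, with pairwise disjoint supports, such that*
$$\sum_{\eta:\ u_\eta\in X_S}\frac1{\|u_\eta\|_S}<\infty\quad\text{for every countable }S. \tag{4}$$
*Then there are a maximal monotone $A:X\rightrightarrows X^*$ and a closed half-space $C$ such that $D(A)\cap\operatorname{int}C\ne\emptyset$ and $A+N_C$ is not maximal monotone. In particular, the sum theorem fails in $X$.*

*Proof.* We construct $A$ so that its domain misses a closed hyperplane but meets both sides of it.

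*Step 1: a subspace.* Let $V$ be the set of $x\in X$ that are pointwise sums $x=\sum_\eta t_\eta(x)u_\eta$. It is defined by linear equations each involving at most two coordinates, so it is a closed subspace. Each $t_\eta$ belongs to $V^*$.

For $1\le\alpha<\omega_1$ put $S_\alpha:=\bigcup_{\eta<\alpha}\operatorname{supp}u_\eta$ and $V_\alpha:=V\cap X_{S_\alpha}$. By the Hahn–Banach theorem, $V_\alpha^*$ can be identified with $\{y\in V^*\mid y=y\circ P_{S_\alpha}\}$. The spaces $W_\alpha:=V_\alpha\times V_\alpha^*$ are separable and reflexive. Since all supports are countable,
$$V\times V^*=\bigcup_{\alpha<\omega_1}W_\alpha.$$

For $x\in V_\alpha$ and $\eta<\alpha$ we have $|t_\eta(x)|\,\|u_\eta\|_{S_\alpha}\le\|x\|_{S_\alpha}$. By (4), the norm $|x|_1:=\sum_\eta|t_\eta(x)|$ is therefore finite and continuous on each $V_\alpha$.

Say that $(x,y)\in V\times V^*$ is *peaked at* $\eta$ if $t_0(x)\ne0$ and
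$$t_\eta(x)\ge\max\Big\{1,\ |\langle u_0,y\rangle|,\ 2\sum_{\xi\ne\eta}|t_\xi(x)|\Big\}.$$
Call $G\subset V\times V^*$ *admissible* if its points are peaked at pairwise distinct indices and $c(a-b)>0$ for distinct $a,b\in G$. Admissibility passes to subsets and to unions of chains.

*Step 2: excluding one point.* We claim that, if $G\neq\emptyset$ is countable and admissible and $z=(x,y)$ has $t_0(x)=0$, then there is $a$ such that $G\cup\{a\}$ is admissible and $c(a-z)<0$.

Choose $\alpha$ with $G\cup\{z\}\subset W_\alpha$. List the points of $G$ as $a_i=(x_i,y_i)$, with $a_i$ peaked at $\eta_i$, and put $R_i:=t_{\eta_i}(x_i)\ge1$. For finitely supported real families $(\mu_i)$,
$$\tfrac12\sum_i|\mu_i|R_i\le\Big|\sum_i\mu_ix_i\Big|_1\le\tfrac32\sum_i|\mu_i|R_i. \tag{5}$$

Let $\psi$ be the lower semicontinuous convex hull of $c_G$ on $W_\alpha$. It is proper, since $u\mapsto a_i\cdot u-c(a_i)$ minorizes $c_G$. We first show that $\psi(z)>c(z)$.

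If not, there are finitely supported probability vectors $\lambda^n$ such that $z_n:=\sum_i\lambda_i^na_i\to z$ in norm and $\limsup_n\sum_i\lambda^n_ic(a_i)\le c(z)$. By (5), $(\lambda_i^nR_i)_i$ is Cauchy in $\ell_1$. Hence there is a probability vector $\lambda$ with $\sum_i|\lambda_i^n-\lambda_i|R_i\to0$. Moreover,
$$0\le\tfrac12\sum_{i,j}\lambda_i^n\lambda_j^n\,c(a_i-a_j)=\sum_i\lambda_i^nc(a_i)-c(z_n)\longrightarrow0.$$
As $c(a_i-a_j)>0$ for $i\ne j$, the vector $\lambda$ is concentrated at a single index $k$. Now (5) gives $x=x_k$. This is impossible, because $t_0(x)=0\ne t_0(x_k)$.

By the Fenchel–Moreau theorem there is therefore $w=(x_w,y_w)\in W_\alpha$ with
$$\inf_i\{c(a_i)-w\cdot a_i\}>c(z)-w\cdot z. \tag{6}$$

We may assume $t_0(x_w)\ne0$. Indeed, $|\langle u_0,y_i\rangle|\le R_i$, so (5) and the Hahn–Banach theorem give $g\in V_\alpha^*$ with $\langle x_i,g\rangle=\langle u_0,y_i\rangle$ for all $i$. Then $d:=(u_0,-g)$ satisfies $d\cdot a_i=0$ for all $i$. Adding a small non-zero multiple of $d$ to $w$ preserves (6) and changes $t_0(x_w)$.

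Inequality (6) says that $\inf_ic(w-a_i)>c(w-z)$. Choose $s$ with
$$-\inf_ic(w-a_i)<s<-c(w-z),$$
and put $a:=w+(Ru_\alpha,\ sR^{-1}t_\alpha)$ with $R>0$. The functional $t_\alpha$ vanishes on $V_\alpha$, and every element of $V_\alpha^*$ vanishes at $u_\alpha$. Hence
$$c(a-b)=c(w-b)+s,\qquad b\in W_\alpha.$$
Thus $c(a-z)<0<c(a-a_i)$ for all $i$. For large $R$ the point $a$ is peaked at $\alpha$, whereas every $\eta_i<\alpha$. This proves the claim.

*Step 3: excluding the hyperplane.* Put $H_\alpha:=\{(x,y)\in W_\alpha\mid t_0(x)=0\}$, and let $\mathcal B_\alpha$ be a countable base of its norm topology. Enumerate $\bigcup_\alpha\mathcal B_\alpha$ as $(O_\xi)_{\xi<\omega_1}$. Start from the admissible set
$$G_0:=\{(u_0+2u_1,\ t_1),\ (-u_0+2u_2,\ t_2)\}.$$
Given $G_\xi$, ask whether there is $a$ such that $G_\xi\cup\{a\}$ is admissible and $c(a-\cdot)<0$ on $O_\xi$. If so, add one such $a$ to obtain $G_{\xi+1}$. If not, put $G_{\xi+1}:=G_\xi$. Take unions at limit stages. Each $G_\xi$ is countable and admissible, and $G:=\bigcup_{\xi<\omega_1}G_\xi$ is monotone.

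Let $z\in H_\alpha$. Choose $\beta<\omega_1$ such that every member of $\mathcal B_\alpha$ has an index below $\beta$. Step 2, applied to $G_\beta$, gives $a$ with $G_\beta\cup\{a\}$ admissible and $c(a-z)<0$. By continuity, $c(a-\cdot)<0$ on some $O_\xi\ni z$ with $\xi<\beta$. Since $G_\xi\cup\{a\}$ is admissible, the answer at stage $\xi$ was affirmative. Hence $z$ is not m.r. to $G$.

*Step 4: the sum.* Let $T\subset V\times V^*$ be a maximal monotone extension of $G$. By Step 3, $t_0$ does not vanish on $D(T)$. It takes both signs there, because $G_0\subset T$. Put
$$A:=\{(x,x^*)\in V\times X^*\mid(x,x^*|_V)\in T\}.$$
This operator is monotone, and its values are invariant under translation by $V^\perp$. So a point $(x,x^*)$ m.r. to $A$ has $x\in V^{\perp\perp}=V$. Then $(x,x^*|_V)$ is m.r. to $T$. Thus $A$ is maximal monotone.

Extend $t_0$ to $x_0^*\in X^*$ and let $C:=\{x\mid\langle x,x_0^*\rangle\ge0\}$. The operator $N_C$ is maximal monotone, being the product of $N_{[0,\infty)}$ and the zero operator on $\ker x_0^*$. The set $D(A)$ meets both $\operatorname{int}C$ and $X\setminus C$, and it misses the boundary of $C$. Therefore
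$$A+N_C=A\cap(C\times X^*)\subsetneq A.\qquad∎$$

## 4 Sum theorems

**Theorem 10.** *Let $X$ be a LCS with property $\mathrm R(\aleph_1)$, and let $A,B:X\rightrightarrows X^*$ be maximal monotone.*

(i) *If $\bigcup_{\lambda>0}\lambda(\operatorname{co}D(A)-\operatorname{co}D(B))$ is a closed linear subspace, then $A+B$ is maximal monotone. In particular, the sum theorem holds in $X$.*

(ii) *If $\bigcup_{\lambda>0}\lambda(\operatorname{co}R(A)-\operatorname{co}R(B))$ is a weak-star closed linear subspace, then $A^{-1}+B^{-1}:X^*\rightrightarrows X$ is maximal monotone.*

(iii) *If $h$ is proper, convex and lower semicontinuous on $Z$, with $h\ge c$ and $h^\square\ge c$, then $[h=c]$ is maximal monotone. In particular, $\partial f$ is maximal monotone for every proper lower semicontinuous convex $f$ on $X$.*

*Proof.* (i) Denote the subspace by $M$. Under (1) we have $M=X$.

Let $z$ be m.r. to $A+B$. Apply Proposition 5 to $\{z\}$, $c_A$ and $c_B$. We obtain a section $W=E\times F$ containing $z$, with projection $P$. Put $A_W:=A\cap W$ and $B_W:=B\cap W$.

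By (2), $\varphi_{A_W}=\varphi_A$ on $W$. So a point of $W$ that is m.r. to $A_W$ is m.r. to $A$, and therefore lies in $A_W$. Thus $A_W$ is maximal monotone in $E\times E^*$, and likewise $B_W$.

Let $(a,a^*)\in A$. For $u\in W$ we have $(Pa,P^*a^*)\cdot u=(a,a^*)\cdot u$, whence
$$\varphi_{A_W}(Pa,P^*a^*)\le\varphi_A(a,a^*)<\infty.$$
By convexity, $P(\operatorname{co}D(A))\subset\operatorname{Pr}_E\operatorname{dom}\varphi_{A_W}$. The same holds for $B$. Consequently
$$D(A_W)-D(B_W)\subset M\cap E\subset PM\subset\bigcup_{\lambda>0}\lambda\big(\operatorname{Pr}_E\operatorname{dom}\varphi_{A_W}-\operatorname{Pr}_E\operatorname{dom}\varphi_{B_W}\big).$$
The subspace $M\cap E$ is closed in $E$, so $A_W+B_W$ is maximal monotone by Theorem 1. Since $z\in W$ is m.r. to it, $z\in A_W+B_W\subset A+B$.

(ii) The space $X^*$ with its weak-star topology has dual $X$ and also has property $\mathrm R(\aleph_1)$. Apply (i) there.

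(iii) The set $[h=c]$ is monotone because $h$ is convex and $h\ge c$. Let $z$ be m.r. to it. Proposition 5 gives a section $W$, containing $z$ and a point of $\operatorname{dom}h$, on which the conjugate of $h|_W$ equals $h^\square$. By Theorem 2, $[h=c]\cap W$ is maximal monotone in $W$, so it contains $z$. For the last assertion take $h(x,x^*):=f(x)+f^*(x^*)$. ∎

The next theorem is our main result.

**Theorem 11.** *Assume $\square(\kappa)$ for some regular cardinal $\kappa\ge\aleph_2$. There is a complete, reflexive, ultrabornological LCS $X$ that is not metrizable, hence not normable, and in which all the conclusions of Theorem 10 hold. In particular, the sum theorem holds in $X$. Moreover, $X$ is a sectionally reflexive sequence space.*

*Proof.* Take $\rho$ from Proposition 8. For $0<\alpha<\kappa$, let $X_\alpha$ and $Y_\alpha$ be the Hilbert spaces of functions on $\kappa$, supported in $\alpha$, for which respectively
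$$\|x\|_\alpha^2:=\sum_{\xi<\alpha}4^{\rho(\xi,\alpha)}x(\xi)^2<\infty,\qquad\sum_{\xi<\alpha}4^{-\rho(\xi,\alpha)}y(\xi)^2<\infty.$$
They are dual to each other under $\sum_\xi x(\xi)y(\xi)$. Let $\alpha<\beta$. By Proposition 8(i), $X_\alpha$ consists of the elements of $X_\beta$ supported in $\alpha$, and the two norms are equivalent on it. The same is true of $Y_\alpha\subset Y_\beta$.

Give
$$X:=\bigcup_{\alpha<\kappa}X_\alpha,\qquad Y:=\bigcup_{\alpha<\kappa}Y_\alpha$$
their locally convex inductive limit topologies.

Every $y\in Y$ defines a continuous functional on $X$. Conversely, a continuous functional on $X$ is given by a function $y$ on $\kappa$ whose restriction to each $\alpha$ lies in $Y_\alpha$. If its support were uncountable, then $\aleph_1$ of its points would lie below some $\alpha<\kappa$. This is impossible for an element of $Y_\alpha$. So the support is countable, hence bounded in $\kappa$, and $y\in Y$. Thus $X^*=Y$, and symmetrically $Y^*=X$.

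Both spaces are Hausdorff inductive limits of Banach spaces. They are therefore ultrabornological and barreled, and each is the strong dual of the other. Hence $X$ is a reflexive Mackey space. It is complete, being the strong dual of a bornological space. It plainly satisfies Definition 7.

Restriction to $\alpha$ is a continuous map of $X$ onto the Hilbert space $X_\alpha$. So $X$ induces the norm topology on $X_\alpha$, and $X_\alpha\times Y_\alpha$ is a section. As $\kappa\ge\aleph_2$ is regular, $X$ has property $\mathrm R(\aleph_1)$, and Theorem 10 applies.

Suppose that a norm $\|\cdot\|$ defines the topology of $X$. It is equivalent to $\|\cdot\|_\alpha$ on each $X_\alpha$. The unit vectors satisfy $\|e_\xi\|_\alpha=2^{\rho(\xi,\alpha)}$ for $\xi<\alpha$, so $w(\xi):=\log_2\|e_\xi\|$ contradicts Proposition 8(ii).

Finally, if $X$ were metrizable, $Y$ would be a countable union of bounded sets. By Proposition 6, $Y$ would be a Banach space, and so would its strong dual $X$. ∎

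**Remark 12.** Suppose that every Mackey space in which the sum theorem holds is normable. By Theorem 11 and [6, 12], every regular cardinal $\kappa\ge\aleph_2$ is then weakly compact in $L$. The consistency of such a characterization therefore requires large cardinals.

The cardinal $\aleph_1$ in Theorem 10 is optimal.

**Theorem 13.** *In ZFC there is a sectionally reflexive sequence space in which every separable closed subspace is isomorphic to a Hilbert space, but in which the sum theorem fails. In particular, property $\mathrm R(\aleph_0)$ does not imply the sum theorem.*

*Proof.* The standard construction of an Aronszajn tree [7, Chapter II, §5] gives injections $s_\alpha:\alpha\to\mathbb N$, for $\alpha<\omega_1$, such that $s_\alpha$ and $s_\beta|_\alpha$ differ at only finitely many points when $\alpha<\beta$.

Define $X_\alpha$ and $Y_\alpha$ as in the preceding proof, with $s_\alpha(\xi)$ in place of $\rho(\xi,\alpha)$. Give $X:=\bigcup_{\alpha<\omega_1}X_\alpha$ the Mackey topology of its duality with $\bigcup_{\alpha<\omega_1}Y_\alpha$.

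The inclusion $X_\alpha\to X$ and the restriction $X\to X_\alpha$ are weakly continuous, hence continuous. So $X_\alpha$ is a closed subspace carrying its Hilbert topology, and every separable subspace of $X$ lies in some $X_\alpha$. Since $\sum_{\xi<\alpha}2^{-s_\alpha(\xi)}\le2$, Theorem 9 applies to the unit vectors. ∎

**Theorem 14.** *Assume PID.*

(i) *The sum theorem holds in a sectionally reflexive sequence space $X$ iff $X$ is a reflexive Banach space.*

(ii) *Every LCS with property $\mathrm R(\aleph_1)$ is a reflexive Banach space in its Mackey topology.*

*Proof.* (i) One implication is Rockafellar's theorem. For the other, suppose that the sum theorem holds in $X$.

Let $\mathcal I$ consist of the countable sets $I\subset X\setminus\{0\}$ such that:

- each $\gamma\in\Gamma$ lies in the supports of only finitely many members of $I$;
- $\sum_{x\in I}1/\|x\|_S<\infty$ for some, equivalently every, countable $S$ with $I\subset X_S$.

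This is a P-ideal. Indeed, given $I_n\in\mathcal I$, choose $S=\{\gamma_1,\gamma_2,\dots\}$ with all $I_n\subset X_S$. Remove finitely many members from $I_n$ so that the remaining ones have $\sum1/\|x\|_S\le2^{-n}$ and vanish at $\gamma_1,\dots,\gamma_n$. The union of the remainders belongs to $\mathcal I$.

Suppose that (P1) holds, with uncountable set $\Theta_0$. Each $\gamma$ lies in the supports of only finitely many members of $\Theta_0$. So a countable subset of $\Gamma$ meets the supports of only countably many members. We can therefore choose recursively $\aleph_1$ members of $\Theta_0$ with pairwise disjoint supports. They satisfy (4), and Theorem 9 contradicts our assumption.

Hence (P2) holds: $X\setminus\{0\}=\bigcup_n\Theta_n$, where no $\Theta_n$ has an infinite subset in $\mathcal I$. We claim that for each $n$ there is a countable $S_n\subset\Gamma$ such that
$$B_n:=\{x\in\Theta_n\mid\operatorname{supp}x\cap S_n=\emptyset\}$$
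is bounded.

If not, choose recursively countable unbounded sets $Q_k\subset\Theta_n$ so that members of different $Q_k$ have disjoint supports. All the $Q_k$ lie in one $X_S$ with $S$ countable. Pick $x_k\in Q_k$ with $\|x_k\|_S\ge2^k$. These vectors form an infinite subset of $\Theta_n$ that belongs to $\mathcal I$, a contradiction.

Put $S:=\bigcup_nS_n$. Then
$$X=X_S+\Big(\{0\}\cup\bigcup_nB_n\Big)$$
is a countable union of bounded sets, and Proposition 6 applies.

(ii) Let $\mathcal I$ consist of the countable subsets of $X$ that meet each bounded set in a finite set. Given $I_n\in\mathcal I$, choose a section $E\times F$ with all $I_n\subset E$. The set $\bigcup_n\{x\in I_n\mid\|x\|\ge n\}$ shows that $\mathcal I$ is a P-ideal.

Any $\aleph_1$ vectors lie in the first factor of a section, so infinitely many of them lie in a single ball. This excludes (P1). A set with no infinite subset in $\mathcal I$ is bounded, since otherwise some functional would tend to infinity along a sequence in it. Thus (P2) makes $X$ a countable union of bounded sets, and Proposition 6 applies again. ∎

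**Corollary 15.** *If ZFC is consistent with the existence of a supercompact cardinal, then the following statement is independent of ZFC: every sectionally reflexive sequence space in which the sum theorem holds is normable.*

*Proof.* The statement fails under $V=L$ by Theorem 11, and it holds under PID by Theorem 14(i). ∎

**Remark 16.** Theorem 14 covers only the two classes named in it. We do not know whether ZFC alone provides a non-normable Mackey space, necessarily outside those classes when PID holds, in which the sum theorem is valid.
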